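# Nonadaptive group testing with lies: Sharp small-error asymptotics for a growing number of targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonadaptive search for $t$ targets among $n$ elements. A test reports the number of targets in the test set, truncated at a fixed level $K$, and an adversary who knows the targets may falsify $L$ results. A fixed fraction $\gamma\in(0,1)$ of the target sets may be missed. Assuming that $t\to\infty$, that $t=n^{\theta+o(1)}$ with $0\le\theta<1$, and that $L/\ln n$ has a finite or infinite limit, we determine the leading term of the length of the optimal algorithm. The lower bound holds for arbitrary test sets. The constant is the value of a variational problem, which we reduce to an explicit formula for $K=1$, and for every $K$ when $\theta=0$ or $L/\ln n\to\infty$. For example, if $K=1$ and $\theta=0$, then $\frac12\ln n$ lies do not change the leading term $t\log_2 n$, and the constant $\frac12$ is best possible.

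*Key words:* Group testing, Searching with lies, Weak separation, Multiaccess channel, Probabilistic method, Lower bounds.

*AMS classification:* 05D40, 94A15, 94B65.

## 1 Introduction

Let $T$ be an unknown set of $t$ targets among $n$ elements. A test of a set $X$ has the result
$$f(X,T)=\min\{K,|X\cap T|\},\tag{1}$$
where $K$ is a fixed positive integer. The cases $K=1$ and $K=2$ are the *binary* and *multiaccess channel* models. A nonadaptive algorithm is a list of $N$ test sets, and $N$ is its length. Up to $L$ results may be lies, chosen by an adversary who knows $T$ and the algorithm.

Zhigljavsky (2010) derived upper bounds for the optimal length and showed that, for fixed $L$, their leading term is the same as for $L=0$. This raises two questions. Do optimal algorithms behave in the same way? How many lies does it take to change the leading term, and what does it become? For $t=1$ the second question contains the open problem of the optimal rate of binary codes. We answer both questions when $t\to\infty$ and a fixed fraction of the target sets may be missed.

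The main result is Theorem 3 in Section 4. To illustrate it, let $K=1$, $\ln t/\ln n\to\theta<1$ and $L/\ln n\to\ell<\infty$. The optimal length is then $(C+o(1))\,t\ln n$, where
$$C=\min_{\ln2\le\lambda\le1}\max\left\{\frac{1-\theta}{h(e^{-\lambda})},\ \frac{d(\lambda)}{\lambda}\right\}.\tag{2}$$
Here $d(\lambda)$ is the least $d\ge \ell e^{\lambda}$ with $d\,D(\ell/d\,\|\,e^{-\lambda})\ge\theta$, and $d(\lambda)=0$ if $\theta=\ell=0$. The functions $h$ and $D$ are the binary entropy and divergence in natural logarithms. In particular, a positive multiple of $\ln n$ lies can be corrected without changing the leading term exactly when $\theta<\ln2/(1+\ln2)$.

For every fixed $K$, the theorem shows that $o(\ln n)$ lies leave the leading term unchanged. If $L/\ln n\to\infty$, each lie costs $(1+o(1))\,t/\rho_K$ tests, where $\rho_1=1/e$, $\rho_2=\varphi^3e^{-\varphi}$ and $\varphi$ is the golden mean. We do not treat the additive model $K=\infty$ or the recovery of all target sets, and we do not determine the constant for a fixed $t$.

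For $K=1$ and $L=0$, the small-error problem was solved for fixed $t$ by Malyutov (1978) and for $t=n^\theta$ by Coja-Oghlan et al. (2021). Formula (2) reduces to the latter result when $\ell=0$. For independent random errors, Chen and Scarlett (2024) found exact thresholds for two random designs. For adversarial lies, D'yachkov, Rykov and Rashad (1989) and Cheraghchi (2013) give bounds for recovery of all target sets. Noonan and Zhigljavsky (2021) give existence bounds for recovery of most of them. We know of no earlier matching bounds for the leading constant in the small-error problem with $\ell>0$. A survey of the area is Aldridge, Johnson and Scarlett (2019).

Several tools come from earlier work. The existence proof uses constant column weights, as in Johnson, Aldridge and Scarlett (2019), conditional entropies, as in Malyutov (1978), and expansion, as in Sipser and Spielman (1996). Correlation inequalities were used for lower bounds by Mézard and Toninelli (2011), Aldridge (2019) and Coja-Oghlan et al. (2021). From the last paper we also take the removal of large tests and of elements lying in many tests. With lies, one must bound the probability that a target affects *at most $L$* results, under arbitrary dependence between tests. This is done in Lemma 6.

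Section 2 defines the variational problem and proves the existence theorem. Section 3 proves the matching lower bound. Section 4 states the main theorem and evaluates the constant.

## 2 General existence theorem

### 2.1 Search problems with lies

Let $\mathcal P_n^t$ and $\mathcal P_n^{\le t}$ be the families of sets with exactly $t$ and at most $t$ elements. For a given algorithm, $F_T$ is the vector of true results, and $d_H$ is the Hamming distance. Fix $\gamma\in(0,1)$. We consider two requirements.

* An algorithm is *identifying* if some decoding rule recovers $T$, under every pattern of at most $L$ lies, for at least a fraction $1-\gamma$ of the sets $T\in\mathcal P_n^t$. Equivalently, some family of that size satisfies $d_H(F_T,F_{T'})>2L$ for all its distinct members.
* An algorithm is *weakly separating* if at least a fraction $1-\gamma$ of the sets $T\in\mathcal P_n^{\le t}$ satisfy $d_H(F_T,F_{T'})>2L$ for every other $T'\in\mathcal P_n^{\le t}$.

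Denote the minimal lengths by $N^{\rm id}$ and $N^{\rm sep}$. Put $L_*=L$ in the first problem and $L_*=2L$ in the second. In Sections 2 and 3 we assume that $t\to\infty$, that $\limsup \ln t/\ln n<1$, and that for some scale $\Delta\ge\ln n$
$$\frac{\ln(n/t)}{\Delta}\to\alpha,\qquad\frac{\ln t}{\Delta}\to\beta,\qquad\frac{L_*}{\Delta}\to\ell<\infty.\tag{3}$$
Note that all but a fraction $o(1)$ of the sets in $\mathcal P_n^{\le t}$ have $t$ elements.

A test $X$ is *sensitive* for $x\in T$ if $x\in X$ and $|X\cap(T\setminus x)|<K$. The number of such tests is
$$S(x,T)=d_H(F_T,F_{T\setminus x}).$$

**Lemma 1.** *For an identifying or weakly separating algorithm, there is a family $\mathcal G\subset\mathcal P_n^t$ of at least $(1-\gamma-o(1))\binom nt$ sets such that the vectors $F_T$, $T\in\mathcal G$, are distinct and $S(x,T)>L_*$ whenever $x\in T\in\mathcal G$.*

**Proof.** In the second problem, take the separated $t$-sets and compare $T$ with $T\setminus x$. In the first, start from the family in the definition. By the triangle inequality, each $(t-1)$-set $T_0$ has at most one extension $T=T_0\cup x$ in this family with $S(x,T)\le L$. It therefore suffices to discard at most $\binom n{t-1}=o\big(\binom nt\big)$ sets. $\square$

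### 2.2 Testing schemes

Let $q(\lambda)$ be the probability that a Poisson variable with mean $\lambda$ is less than $K$, and put
$$\psi(s,\lambda)=-\ln\big(1-(1-e^{-s})q(\lambda)\big).$$
This function increases in $s$, decreases in $\lambda$, and satisfies
$$(1-e^{-s})q(\lambda)\le\psi(s,\lambda)\le s\,q(\lambda).\tag{4}$$
For $0\le u\le\lambda$, let $U$ and $V$ be independent Poisson variables with means $u$ and $\lambda-u$. Let $H(u,\lambda)$ be the conditional entropy of $\min\{K,U+V\}$ given $V$. We write $H(\lambda)=H(\lambda,\lambda)$.

**Lemma 2.** *The function $H(u,\lambda)$ is nonincreasing in $\lambda$ and concave in $u$.*

**Proof.** If $V'$ is a further independent Poisson variable, then $\min\{K,U+V+V'\}$ is a function of $\min\{K,U+V\}$ and $V'$. This gives monotonicity.

For concavity, let $\Pi$ be a unit-rate Poisson process on $[0,\lambda]$ and let $F=\min\{K,|\Pi|\}$. By independence of increments, $H(u+\eta,\lambda)-H(u,\lambda)$ is the mutual information between $\Pi|_{[0,\eta]}$ and the pair $(F,\Pi|_{[u+\eta,\lambda]})$. It is nonincreasing in $u$. $\square$

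A *scheme* consists of the following data:

* finitely many *classes* $i$, with weights $w_i>0$ summing to one and parameters $s_i>0$;
* finitely many *types* $a$, with multiplicities $c_a>0$ and loads $\lambda_{ai}\ge0$.

It describes an algorithm with $c_at\Delta$ tests of type $a$, each containing on average $\lambda_{ai}$ targets from a class of $w_in$ elements. Put $\lambda_a=\sum_i\lambda_{ai}$. The scheme is *feasible* if
$$\sum_ac_aH\Big(\sum_{i\in I}\lambda_{ai},\lambda_a\Big)\ge\alpha\sum_{i\in I}w_i\quad\text{for every set $I$ of classes},\tag{5}$$
$$\sum_ac_a\lambda_{ai}\,\psi(s_i,\lambda_a)\ge w_i(\beta+s_i\ell)\quad\text{for every class $i$}.\tag{6}$$
Its *cost* is $\sum_a c_a$. Let $C_K(\alpha,\beta,\ell)$ be the infimum of the costs of feasible schemes. A scheme with one class and one type shows that it is finite.

Condition (5) says that the results carry enough information. Condition (6) is a Chernoff bound which ensures that every target has more than $L_*$ sensitive tests.

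### 2.3 Existence theorem

**Theorem 1.** *Under the assumptions of Section 2.1, the optimal length in either problem is at most $(C_K(\alpha,\beta,\ell)+o(1))\,t\Delta$.*

**Proof.** Take a feasible scheme. For each class, add a type with small multiplicity and load one, used by this class only. At an arbitrarily small extra cost, (5) and (6) then hold with $\alpha+\delta$, $\beta+\delta$ and $\ell+\delta$, for some $\delta>0$.

Split the elements into classes of sizes $w_in+O(1)$. For each type $a$, create a pool of $N_a=\lceil c_at\Delta\rceil$ tests. Each element of class $i$ joins a uniformly random set of
$$d_{ai}=\lfloor c_a\lambda_{ai}\Delta/w_i\rfloor$$
tests of pool $a$. All these choices are independent.

We compare this with the *Bernoulli model*, in which the element joins each test of the pool independently with probability $d_{ai}/N_a$. For at most $t$ elements, our model is the Bernoulli model conditioned on an event of probability $\Delta^{-O(t)}$. Hence probabilities concerning these elements exceed their Bernoulli counterparts by a factor of at most $e^{o(t\Delta)}$.

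All but a fraction $o(1)$ of the $t$-sets have $(w_i+o(1))t$ elements in each class $i$. Fix such a set $T$.

*Step 1. With probability $1-o(1)$, we have $S(x,T)>L_*+\delta\Delta$ for all $x\in T$.*

Let $x$ be in class $i$ and fix a small $\eta>0$. By Hoeffding's inequality and the comparison above, except with probability $e^{-\Omega(t\Delta)}$, at least a fraction $q(\lambda_a)-\eta$ of the tests of each pool $a$ contain fewer than $K$ elements of $T\setminus x$.

Given these tests, $S(x,T)$ is a sum of independent hypergeometric variables. The Laplace transform of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963). For small $\eta$, the conditional probability that $S(x,T)\le L_*+\delta\Delta$ is therefore at most
$$\exp\Big(s_i(L_*+\delta\Delta)-\sum_ad_{ai}\psi(s_i,\lambda_a)+\frac{\delta\Delta}2\Big)\le e^{-(\beta+\delta/3)\Delta}=o(1/t).$$
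Now sum over $x\in T$.

*Step 2. Target sets with a small difference.*

For a set $E$ of elements, call a pair $(x,X)$ with $x\in E\cap X$ *shared* if the test $X$ contains another element of $E$. We claim that, for some $\varepsilon>0$ and with probability $1-o(1)$, every $E$ with $|E|\le2\varepsilon t$ has at most $\delta\Delta|E|/2$ shared pairs.

Expose the tests chosen by the elements of $E$ one at a time. For a constant $B$ depending only on the scheme, there are at most $B\Delta|E|$ choices, and each repeats an earlier test with conditional probability at most $B\varepsilon$. The number of shared pairs is at most twice the number of repeats. For small $\varepsilon$, the failure probability for $E$ is thus at most
$$2^{B\Delta|E|}(B\varepsilon)^{\delta\Delta|E|/4}\le e^{-2\Delta|E|}.$$
Since $n\le e^\Delta$, summing over $E$ proves the claim.

Let $T'\ne T$ with $|T'|\le t$. Put $J=T\setminus T'$, $J'=T'\setminus T$ and $j=|J|$, so that $|J'|\le j$. A test which is sensitive for $x\in J$, and contains no other element of $J\cup J'$, distinguishes $T$ from $T'$. The same holds with the two sets interchanged. So, for $j\le\varepsilon t$,
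$$d_H(F_T,F_{T'})\ge\sum_{x\in J}S(x,T)+\sum_{y\in J'}S(y,T')-\delta\Delta j.\tag{7}$$
If $L_*=2L$ and $T$ has the property of Step 1, the right-hand side exceeds $2L$. It also exceeds $2L$ if $L_*=L$ and both $T$ and $T'$ are $t$-sets with that property.

*Step 3. With probability $1-o(1)$, no $T'\in\mathcal P_n^{\le t}$ with $j>\varepsilon t$ satisfies $d_H(F_T,F_{T'})\le2L$.*

For $J\subset T$, let $z_i$ be the fraction of the class-$i$ elements of $T$ that lie in $J$. Put $u_a=\sum_iz_i\lambda_{ai}$. By Lemma 2, the function
$$\sum_ac_aH(u_a,\lambda_a)-(\alpha+\delta)\sum_iz_iw_i$$
is concave in $z$. By the strengthened form of (5), it is nonnegative at the vertices of the unit cube. It is therefore nonnegative on the whole cube.

For a vector $y$ of results, let $\widehat H_a(y,J)$ be the empirical conditional entropy, in pool $a$, of the entries of $y$ given the entries of $F_{T\setminus J}$. Fix $\eta>0$. We claim that with probability $1-o(1)$,
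$$\sum_aN_a\widehat H_a(y,J)\ge(\alpha+\delta)\Delta|J|-\eta t\Delta\tag{8}$$
for all $J\subset T$ and all $y$ with $d_H(y,F_T)\le2L$.

Indeed, the tests are independent in the Bernoulli model, and the laws of their counts approach the Poisson laws uniformly in $J$. A fixed deviation of an empirical frequency has probability $e^{-\Omega(t\Delta)}$. This survives both the change of model and the union over the $2^t$ sets $J$. Finally, changing $2L=o(N_a)$ entries changes the empirical entropies by $o(1)$.

Condition on the choices of the elements of $T$, assuming (8), and fix $J$ and $J'$. If the elements of $J'$ follow the Bernoulli model, the entries of $F_{T'}$ are independent. The law of each entry depends only on its pool and on the corresponding entry of $F_{T\setminus J}$. By Gibbs' inequality, the probability that $F_{T'}=y$ is at most $\exp(-\sum_aN_a\widehat H_a(y,J))$.

There are $e^{o(t\Delta)}$ choices for $J$ and $y$. There are at most $(en/j)^j=e^{\alpha\Delta j+o(t\Delta)}$ choices for $J'$. The total probability is at most $\exp(-(\delta\varepsilon-\eta-o(1))t\Delta)$, which tends to zero if $\eta<\delta\varepsilon$.

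By averaging, some algorithm has the property of Step 2 and has the properties of Steps 1 and 3 for all but a fraction $o(1)$ of the $t$-sets. By (7), it meets the requirement in question. $\square$

## 3 Lower bound for arbitrary algorithms

**Theorem 2.** *Under the assumptions of Section 2.1, the optimal length in either problem is at least $(C_K(\alpha,\beta,\ell)-o(1))\,t\Delta$.*

We shall extract a feasible scheme from any algorithm that meets the requirement. We may assume that its length is $N=O(t\Delta)$. Let $\mathcal G$ be the family from Lemma 1. Throughout this section, $T$ is uniformly distributed on $\mathcal P_n^t$.

### 3.1 Reduction of the algorithm

Put $M=(\ln\ln t)^2$. Call a test $X$ *large* if $t|X|/n>M$. Call an element *heavy* if it belongs to more than $M^2\Delta$ tests that are not large, and *light* otherwise. By double counting, there are $O(n/M)$ heavy elements.

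Delete the heavy elements from the tests that are not large, and discard empty sets. This gives the *reduced tests* $X_a$. Put
$$\lambda_a=t|X_a|/n\le M,\qquad\lambda_a(A)=t|X_a\cap A|/n.$$
The reduced results and the heavy targets determine the results of all tests that are not large. If such a test is sensitive for a light element, so is its reduced version.

We use three standard facts.

(F1) The numbers of targets in $X_a\cap A$ and $X_a\setminus A$ are within total variation distance $O(Mt/n+M^2/t)$ of independent Poisson variables with the same means. This error is $O(t^{-c})$ for some $c>0$. To see this, first pass to sampling with replacement.

(F2) A large test contains at most $K$ targets with probability at most $e^{-M/2}$. Hence, with probability $1-o(1)$, at most $Ne^{-M/4}$ large tests do so.

(F3) If replacing one element of $T$ changes a function of $T$ by at most $b$, its variance is at most $tb^2$. This follows by exposing the elements of $T$ one at a time.

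### 3.2 The information condition

**Lemma 3.** *Uniformly over sets $A$ of $wn$ light elements with $w\ge M^{-4}$,*
$$\sum_aH(\lambda_a(A),\lambda_a)\ge(\alpha-o(1))\,wt\Delta.$$

**Proof.** Denote the left-hand side by $\Sigma$. Let $Q_a(\cdot\mid v)$ be the law of $\min\{K,v+U\}$, where $U$ is Poisson with mean $\lambda_a(A)$, mixed with weight $M^{-5}$ with the uniform law on $\{0,\dots,K\}$. Put
$$\Phi(T)=-\sum_a\ln Q_a\big(f(X_a,T)\ \big|\ |X_a\cap(T\setminus A)|\big).$$
Each summand is $O(\ln M)$, so (F1) gives $\mathbb E\Phi\le\Sigma+O(NM^{-5})$. Replacing one target changes $\Phi$ by $O(M^2\Delta\ln M)$. By (F3), with probability $1-o(1)$ we have
$$\Phi\le u:=\mathbb E\Phi+t\Delta M^{-5}.$$

For a given $T\setminus A$, the product of the $Q_a$ is a probability distribution. So at most $e^u$ vectors of reduced results satisfy $\Phi\le u$. On the event in (F2), the large tests have $\exp(O(NM^{-5}))$ possible vectors of results. Thus, outside an event of probability $o(1)$, the vector $F_T$ lies in a set which is determined by $T\setminus A$ and has size at most $\exp(\Sigma+O(t\Delta M^{-5}))$.

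Given $T\setminus A$, the set $T\cap A$ is uniform among $\binom{wn}{j}\ge(wn/j)^j$ possibilities. Here $j=(1+o(1))wt$ with probability $1-o(1)$. Since the members of $\mathcal G$ have distinct results,
$$1-\gamma-o(1)\le\exp\big(\Sigma+O(t\Delta M^{-5})-(1-o(1))\,wt\ln(n/t)\big).$$
The lemma follows from (3). $\square$

### 3.3 The condition on sensitive tests

For $\beta=0$ an average will be enough.

**Lemma 4.** *We have $\sum_a\lambda_aq(\lambda_a)\ge(\ell-o(1))\,t\Delta$.*

**Proof.** With probability at least $1-\gamma-o(1)$, we have $T\in\mathcal G$ and there are $(1-o(1))t$ light targets. The sum of $S(x,T)$ over these targets is then at least $(\ell-o(1))t\Delta$.

By (F2), the large tests contribute $o(t\Delta)$ to this sum with probability $1-o(1)$. The other tests contribute at most $\sum_aY_a\mathbf 1\{Y_a\le K\}$, where $Y_a=|X_a\cap T|$. By (F1) and (F3), this variable has mean $\sum_a\lambda_aq(\lambda_a)+o(t\Delta)$ and standard deviation $o(t\Delta)$. $\square$

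For the rest of this subsection let $\beta>0$, so that $\Delta$ has the order of $\ln t$. Let $\omega$ contain each element independently with probability $p=(t-t^{2/3})/n$. We can couple $\omega$ and $T$ so that $\omega\subset T$ with probability $1-o(1)$.

We use two inequalities for the product measure. By Harris (1960), increasing functions of $\omega$ are nonnegatively correlated. By the Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3), an increasing function $W$ satisfies
$$\operatorname{Var}W\le\mathbb E\sum_{z\in\omega}\big(W(\omega)-W(\omega\setminus z)\big)^2.\tag{9}$$

For a light element $x$, let $Z_x$ be the number of reduced tests that contain $x$ and fewer than $K$ elements of $\omega\setminus x$. Call $x$ *regular* if the following three conditions hold:

1. $\sum_{a:\,x\in X_a}1/\lambda_a\le M\Delta$;
2. with probability at least $1-1/\Delta$, every large test containing $x$ contains at least $K$ elements of $\omega\setminus x$;
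3. $\Pr\{Z_x\le L_*\}\le\Delta^8/t$.

**Lemma 5.** *All but $o(n)$ elements are regular.*

**Proof.** The sums in condition 1 add up to at most $Nn/t$, so this condition fails for $O(n/M)$ elements. By the binomial tail bound, the failure probabilities in condition 2 add up to at most $(Nn/t)e^{-M/2}$. This condition therefore fails for $O(n\Delta^2e^{-M/2})=o(n)$ elements.

Suppose that a set $E$ of at least $n/\Delta$ light elements satisfies condition 2 but not condition 3. Let $W$ be the number of $x\in\omega\cap E$ with $Z_x\le L_*$. Then $W$ is increasing and $\mathbb EW\ge\Delta^7/2$.

For $z\in\omega$, put $D_z=W(\omega)-W(\omega\setminus z)$. An element $x$ counted by $W$ can be lost only by deleting $x$ itself, or by deleting a member of a reduced test containing $x$ and exactly $K$ elements of $\omega\setminus x$. Hence
$$\sum_{z\in\omega} D_z\le(1+KM^2\Delta)W\le\Delta^2W.$$

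Also, $D_z$ is at most one plus the number of elements of $\omega$ sharing a reduced test with $z$. This number is binomial with mean at most $M^3\Delta$. So $\max_zD_z\le\Delta^3$, except with probability $ne^{-\Omega(\Delta^3)}$. Now (9) gives
$$\operatorname{Var}W\le\Delta^5\,\mathbb EW+o(1),$$
and therefore $W\ge\mathbb EW/2$ with probability $1-o(1)$.

The event $Z_x\le L_*$ is increasing, while failure of the event in condition 2 is decreasing. By Harris' inequality, the expected number of elements counted by $W$ that have a sensitive large test is at most $\mathbb EW/\Delta$. Thus, with probability $1-o(1)$, some $x\in\omega$ has $S(x,\omega)\le L_*$.

Adding targets can only decrease this count. Hence $\Pr\{T\in\mathcal G\}=o(1)$, a contradiction. $\square$

The next lemma is a converse of the Chernoff bound used in Theorem 1. It makes no assumption on how the tests overlap. Put
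$$\Psi_x(s)=\sum_{a:\,x\in X_a}\psi(s,\lambda_a).$$

**Lemma 6.** *For every regular $x$ there is $s_x\in[\beta/(2M^2),M]$ such that, uniformly in $x$,*
$$\Psi_x(s_x)\ge(1-o(1))(\beta+s_x\ell)\Delta.\tag{10}$$

**Proof.** By condition 1, the reduced tests containing $x$ satisfy $1/(M\Delta)\le\lambda_a\le M$. Consequently, $q(\lambda_a)$ and $1-q(\lambda_a)$ are at least $t^{-o(1)}$. They therefore approximate the corresponding binomial probabilities for $|X_a\cap(\omega\setminus x)|$ with relative error $O(t^{-c})$, for some $c>0$.

Split these tests into $O(M^2\sqrt\Delta)$ blocks of size at most $\sqrt\Delta$. Let $Z_B$ be the contribution of a block $B$ to $Z_x$. For $0\le j\le|B|$ and $s\ge0$, put
$$R_B(j)=-\ln\Pr\{Z_B\le j\}<\infty,\qquad m_B(s)=\min_j\big(R_B(j)+sj\big).$$
On the one hand, $\mathbb Ee^{-sZ_B}\le(|B|+1)e^{-m_B(s)}$. On the other hand, $e^{-sZ_B}$ is a product of nonnegative increasing functions of $\omega$, one for each test. By Harris' inequality, its mean is at least the product of their means. Summing logarithms over the blocks gives, uniformly in $s\ge0$,
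$$\sum_Bm_B(s)\le\Psi_x(s)+o(\Delta).\tag{11}$$

For large $s$, all the minima are attained at $j=0$. Let $s$ be the least nonnegative value for which there are minimizers $j_B$ with $\sum_Bj_B\le L_*$.

If $s>0$, the minimizers for slightly smaller values of the parameter are also minimizers at $s$, and their sum exceeds $L_*$. Passing from one choice to the other, one block at a time, we find minimizers with
$$L_*-\sqrt\Delta\le\sum_Bj_B\le L_*.$$
So, whether or not $s>0$, we may assume that $s\sum_Bj_B\ge s(L_*-\sqrt\Delta)_+$.

The events $Z_B\le j_B$ are increasing and together imply $Z_x\le L_*$. Condition 3, Harris' inequality and (11) give
$$\ln t-8\ln\Delta\le\sum_BR_B(j_B)\le\Psi_x(s)-s(L_*-\sqrt\Delta)_++o(\Delta).$$
Since $\beta>0$ and $(L_*-\sqrt\Delta)_+\ge(1-o(1))\ell\Delta$, this proves (10) for $s$.

It remains to restrict the range of $s$. By (4), $\Psi_x(s)\le sM^2\Delta$, so $s\ge\beta/(2M^2)$. If $s>M$, we replace it by $M$. To bound the loss, use
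$$\frac{q(\lambda)}{1-q(\lambda)}=O\big(\max\{\lambda^{-1},\lambda^{-K}\}\big),\qquad\ln(1+z)\le\min\{z,Kz^{1/K}\}.$$
These give
$$\psi(s,\lambda)-\psi(M,\lambda)\le\ln\Big(1+\frac{e^{-M}q(\lambda)}{1-q(\lambda)}\Big)=O\big(e^{-M/K}/\lambda\big).$$
By condition 1, the total loss is $O(e^{-M/K}M\Delta)=o(\Delta)$. The right-hand side of (10) does not increase under this replacement. $\square$

### 3.4 Proof of Theorem 2

If $\beta=0$, put all light elements in one class with parameter $s=1/M$.

If $\beta>0$, round each $s_x$ up to an integer power of $1+1/M$. This preserves (10). Group the regular elements by the rounded value, obtaining $O(M\ln M)$ classes, and discard the classes with fewer than $nM^{-4}$ elements.

In both cases the retained classes $A_i$ contain all but $o(n)$ elements. Put $w_i=|A_i|/n$. Regard each reduced test as a type with $c_a=1/(t\Delta)$ and $\lambda_{ai}=\lambda_a(A_i)$.

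Lemma 3 gives (5) up to a factor $1-o(1)$; if $\alpha=0$, condition (5) is trivial. For $\beta>0$, summing (10) over $x\in A_i$ gives (6) up to such a factor. For $\beta=0$, the same follows from Lemma 4 and (4), the case $\ell=0$ being trivial.

In these inequalities $\lambda_a$ still includes the load of the discarded elements. Removing that load can only increase the left-hand sides, by the monotonicity of $H$ and $\psi$. Multiplying all $c_a$ by a factor $1+o(1)$ then makes the inequalities exact.

Finally, put the remaining elements, if any, in an extra class of weight $w_0=o(1)$ with $s_0=1$. Give it its own type with load one and multiplicity $O(w_0)$. The resulting scheme is feasible and has cost at most $N/(t\Delta)+o(1)$. $\square$

## 4 Asymptotic lengths

### 4.1 Asymptotics for $N$

Put $\rho_K=\max_{\lambda>0}\lambda q(\lambda)$.

**Theorem 3.** *Fix $K\ge1$ and $\gamma\in(0,1)$. Let $t\to\infty$ and $\ln t/\ln n\to\theta\in[0,1)$. If $L/\ln n\to\ell<\infty$, then*
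$$N^{\rm id}\sim C_K(1-\theta,\theta,\ell)\,t\ln n,\qquad N^{\rm sep}\sim C_K(1-\theta,\theta,2\ell)\,t\ln n.$$
*If $L/\ln n\to\infty$, then*
$$N^{\rm id}\sim Lt/\rho_K,\qquad N^{\rm sep}\sim2Lt/\rho_K.$$

**Proof.** In the first case apply Theorems 1 and 2 with $\Delta=\ln n$. The constants are positive by (5). In the second case take $\Delta=L_*$ and use $C_K(0,0,1)=1/\rho_K$, which follows from (12) below. $\square$

The number of targets may grow arbitrarily slowly. A diagonal argument therefore gives a statement for fixed $t$ and $L=\lfloor\ell\ln n\rfloor$: the upper and lower limits of $N^{\rm id}/(t\ln n)$ as $n\to\infty$ both tend to $C_K(1,0,\ell)$ as $t\to\infty$.

### 4.2 Particular cases

#### 4.2.1 Few targets or many lies ($\beta=0$)

**Proposition 1.** *For every $K$,*
$$C_K(\alpha,0,\ell)=\max_{0\le\mu\le1}\ \frac{(1-\mu)\alpha+\mu\ell}{\max_{\lambda>0}\big[(1-\mu)H(\lambda)+\mu\lambda q(\lambda)\big]}.\tag{12}$$

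**Proof.** Divide (6) by $s_i$, sum over $i$ and use (4). Together with (5), this shows that every feasible scheme satisfies
$$\sum_ac_aH(\lambda_a)\ge\alpha,\qquad\sum_ac_a\lambda_aq(\lambda_a)\ge\ell.$$
Conversely, these two inequalities give a feasible scheme with one class and small $s$, after an arbitrarily small increase in cost.

The curve $(H(\lambda),\lambda q(\lambda))$ together with the origin is compact. Let $\mathcal K$ be its convex hull. The constant is the least $c$ for which $c\mathcal K$ contains a point that dominates $(\alpha,\ell)$ coordinatewise. The separation theorem for convex sets gives (12). $\square$

#### 4.2.2 Binary model ($K=1$)

**Proposition 2.** *For $0\le\theta<1$ and $\ell\ge0$, the constant $C_1(1-\theta,\theta,\ell)$ is given by (2).*

**Proof.** Here $q=e^{-\lambda}$ and $H(\lambda)=h(q)$. The case $\theta=\ell=0$ is immediate, so we exclude it. Computing the Legendre transform of $\psi$ gives
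$$d(\lambda)=\inf_{s>0}\frac{\theta+s\ell}{\psi(s,\lambda)}.$$
Schemes with one class and one type therefore show that the constant is at most (2).

Put $g(\lambda)=\lambda/d(\lambda)$. By (5) and (6), every feasible scheme satisfies
$$\sum_ac_a\frac{H(\lambda_a)}{1-\theta}\ge1,\qquad\sum_ac_a\,g(\lambda_a)\ge1.\tag{13}$$
We show that mixing different loads gives no advantage in (13).

Put
$$y=\frac\ell d,\qquad v=\ln\frac{1-y}{1-q}\ge0,\qquad\kappa(v)=\int_0^1e^{uv}\,du.$$
Differentiating $d\,D(\ell/d\,\|\,q)=\theta$ with respect to $\lambda$ gives $d'=d\,\kappa(v)$. This also holds for $\theta=0$, where $d=\ell e^\lambda$ and $v=0$. Hence
$$g'=g\,\big(1/\lambda-\kappa(v)\big).$$
Since $\kappa\ge1$, the function $g$ is nonincreasing for $\lambda\ge1$. For $\lambda\le\ln2$, the bound $v\le-\ln(1-q)$ gives
$$\lambda\kappa(v)\le\frac{q\ln q}{(1-q)\ln(1-q)}\le1,$$
so $g$ is nondecreasing there. Thus $g$ attains its maximum at some $\lambda_1\in[\ln2,1]$.

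For $\lambda\ge\ln2$ we have $y'\le0$, and so $v'\ge-q/(1-q)\ge-1$. Since $0\le\kappa'\le\kappa\le\kappa^2$, it follows that
$$d''=d(\kappa^2+\kappa'v')\ge0.$$
The identity
$$g''=-\lambda d''/d^2-2(d'/d)\,g'$$
now shows that $g''\le0$ wherever $g'\ge0$ in this range. In particular, $g'$ cannot pass from negative to positive values. Therefore $g$ is nondecreasing and concave on $[\ln2,\lambda_1]$.

The function $H$ increases up to $\ln2$ and decreases afterwards. It is concave on $[\ln2,1]$, because there
$$H''=q\Big(\ln(e^\lambda-1)-\frac1{1-q}\Big)<0.$$

Let $m$ be the maximum of $\min\{H/(1-\theta),g\}$ on $[\ln2,\lambda_1]$. By concavity and the minimax theorem, some $\mu\in[0,1]$ satisfies
$$\mu\frac{H(\lambda)}{1-\theta}+(1-\mu)g(\lambda)\le m$$
on this interval. Outside the interval, both $H$ and $g$ are at most their values at the nearest endpoint. So the inequality holds for all $\lambda>0$, and $1/m$ equals (2). Combining it with (13) gives $\sum_ac_a\ge1/m$. $\square$

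**Corollary 1.** *Let $K=1$ and $L/\ln n\to\ell<\infty$ in Theorem 3, and put $\theta_*=\ln2/(1+\ln2)$.*

*If $\theta\le\theta_*$, then $N^{\rm id}$ has the same leading term as for $L=0$ if and only if*
$$\ell\le(1-\theta)\,h^{-1}\Big(\ln2-\frac\theta{1-\theta}\Big),$$
*where $h^{-1}$ takes values in $[0,\frac12]$. If $\theta>\theta_*$, this happens if and only if $\ell=0$. For $N^{\rm sep}$ the same statements hold with $2\ell$ in place of $\ell$.*

**Proof.** For $\ell=0$, both terms in (2) are minimized at $\lambda=\ln2$. This gives
$$C=\max\{(1-\theta)/\ln2,\ \theta/\ln^22\}.$$
If $\theta\le\theta_*$, the value $(1-\theta)/\ln2$ is retained exactly when $d(\ln2)\le1-\theta$, which is the stated inequality. If $\theta>\theta_*$, the assertion follows because $d(\lambda)$ is strictly increasing in $\ell$ and the minimum in (2) is attained. $\square$

For $\theta=0$ the constant equals $1/\ln2$ when $\ell\le\frac12$. It equals $e\ell$ when $\ell\ge1/(e\,h(1/e))\approx0.559$. Between these two values, the optimal mean number of targets in a test moves from $\ln2$ to $1$.

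#### 4.2.3 Multiaccess channel ($K=2$)

Here $\lambda q(\lambda)=\lambda(1+\lambda)e^{-\lambda}$. It is maximal when $\lambda^2=\lambda+1$, that is, at the golden mean $\varphi$. Hence $\rho_2=\varphi^3e^{-\varphi}\approx0.840$, and Theorem 3 gives
$$N^{\rm id}\sim\varphi^{-3}e^{\varphi}\,Lt\qquad\text{when }L/\ln n\to\infty.$$
By Proposition 1, for $\theta=0$ the same formula already holds when $L/\ln n\to\ell\ge\rho_2/H(\varphi)\approx0.81$.

Zhigljavsky (2010, Section 4.3.3) found that, for large $t$, test sets of size about $\varphi n/t$ minimize his upper bound. In the regimes just described, this size gives the optimal leading term among all nonadaptive algorithms.
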